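# Federated Asymptotics with Any Number of Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Chadha and Duchi computed the risk of Federated Averaging with local fine-tuning in high-dimensional linear regression, assuming that the number of clients $m$ grows polynomially with the dimension $d$. We compute this risk for any number of clients, bounded or growing, provided the pooled problem is overdetermined. Clients may have different, non-commuting covariances, and features need only $4+\epsilon$ moments. For all four algorithms they study, we show that their limits hold as soon as the largest client weight vanishes. For fine-tuning this condition is also necessary. Algorithms that tie in their limit separate at order $1/m$. Finally, we compare fine-tuning with the exact asymptotic minimax risk. For statistically identical isotropic clients with $n<d<mn$, ridge fine-tuning with $(1+n/d)m$ clients is at least as accurate as any procedure with $m$ clients, and the factor $1+n/d$ is sharp.

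## 1 Introduction

In personalized federated learning, $m$ clients hold small samples from related distributions, and each wants a model that predicts well on its own. The simplest method fits one global model by Federated Averaging (FedAvg) [22] and then adjusts it locally. The local step either runs to interpolation (FTFA) or uses a ridge penalty (RTFA). More elaborate methods change the global objective, through meta learning (MAML-FL [14]) or proximal regularization (pFedMe [11]).

Cheng, Chadha and Duchi [7] compared these methods in a linear model where each client has $n=d/\gamma$ samples, $\gamma>1$. Suppose the features are isotropic, the noise variance is $\sigma^2$, and client parameters lie at distance $r$ from a common center. Their main theorem says that the risk of FTFA tends to
$$r^2\Big(1-\frac1\gamma\Big)+\frac{\sigma^2}{\gamma-1}.\tag{1}$$
They also show that MAML-FL ties with FTFA and that pFedMe ties with RTFA. With $2q$ moments and equal weights, these results require $m\gg d^{2/q}$.

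In that regime the global model is consistent, so each limit is the risk of a client who is told the center. The limits therefore do not show how many clients are needed, or whether one method uses its clients better than another. We address both questions.

**Contributions:**

1. **Exact risk for any number of clients** (Sec. 3). Theorem 1 gives the bias and variance of FTFA and RTFA for general covariances, priors and weights. In the setting of (1), for every $m>\gamma$, the risk of FTFA tends to
$$r^2\Big(1-\frac1\gamma\Big)\frac{m^2-\gamma}{(m-1)(m-\gamma)}+\frac{\sigma^2}{\gamma-1}+\frac{\sigma^2m(\gamma-1)}{(m-1)(m-\gamma)}.\tag{2}$$
2. **No growth condition, and the next term** (Sec. 4.1). Theorem 2 recovers all four theorems of [7] when $m\to\infty$ arbitrarily slowly. It also gives the $1/m$ term that breaks their ties.
3. **Comparison with all procedures** (Secs. 4.2–4.3). Theorem 3 gives the minimax risk for fixed $m$. Theorem 4 gives the sharp factor of extra clients that fine-tuning needs to match it.

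**Related Work.** Exact risks for one regression problem are given by Hastie et al. [15], and Dicker [10] proves asymptotic minimaxity of ridge regression over spheres. For several data sources, exact asymptotics are available for pooled estimators [24, 25] and for jointly penalized multi-task estimators [1, 17]. The closest recent work is by Schnoor, Tiomoko and Jung [23]. They compute the test error of graph-penalized least squares for a fixed number of Gaussian-mixture clients, each with more samples than dimensions. Two-stage transfer, with pretraining on a separate source sample, is studied in [9, 28]. In FTFA and RTFA the client's sample enters both stages, and Theorem 1 accounts for this dependence uniformly in $m$.

Bai et al. [3] and Chen and Chen [5] compute $1/m$ constants for meta learning with Gaussian features and many tasks. These are precedents for the constant in Theorem 2(b), which needs neither Gaussian features nor any relation between $m$ and $d$. Minimax results for personalization [6, 12, 27] concern rates, whereas Theorem 4 depends on exact constants.

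Our proofs build on leave-one-out analysis [13], deterministic equivalents for sums of sample covariances [8], and Yates's monotonicity argument for fixed points [26].

## 2 The Linear Model

Client $j\in[m]$ observes $y_j=X_j\theta_j^\star+\xi_j\in\mathbb R^{n_j}$. The rows of $X_j$ are i.i.d. with covariance $\Sigma_j$. The noise entries are i.i.d. and centered, with variance $\sigma_j^2$. The parameters are
$$\theta_j^\star=\theta_0^\star+\Delta_j,\qquad \mathbb E\Delta_j=0,\qquad \operatorname{Cov}(\Delta_j)=\Omega_j,\qquad r_j^2:=\operatorname{tr}\Omega_j .$$
This includes every prior on a sphere allowed in [7]. All the $X_j,\Delta_j,\xi_j$ are independent.

Write $\gamma_j=d/n_j$, $N=\sum_jn_j$ and $\hat\Sigma_j=X_j^TX_j/n_j$. The server uses weights $p_j>0$ that sum to one, the largest being $p_{\max}$. The risk of client $i$ is
$$L_i(\hat\theta\mid X)=\mathbb E\big[\|\hat\theta-\theta_i^\star\|_{\Sigma_i}^2\mid X\big].$$
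Limits are taken as $d\to\infty$. Everything, including $m$ and $i$, may depend on $d$, apart from two constants $M\ge2$ and $q>2$.

**Assumption 1.** For all $j$, $1+1/M\le\gamma_j\le M$ and $r_j,\sigma_j\le M$.

**Assumption 2.** The rows of $X_j$ have the form $\Sigma_j^{1/2}z$ with $M^{-1}I\preceq\Sigma_j\preceq MI$. The entries of $z$ are independent, with mean $0$, variance $1$ and $\mathbb E|z_l|^{2q}\le M$.

These are the standing conditions of [7], without convergence of spectra or aspect ratios. That paper also requires $(\log d)^{cq}\sum_jp_j^{q/2+1}n_j\to0$, which we replace by the following.

**Assumption 3.** $\sum_j\min\{n_j/d,\;Mp_j\}\ge1+1/M$.

For $p_j=n_j/N$ this says only that $N\ge(1+1/M)d$. It also holds whenever $p_{\max}\le M^{-2}$, so the growth condition of [7] implies it for large $d$.

The **symmetric model** is the case $\Sigma_j=I$, $\Omega_j=r^2I/d$, $\sigma_j=\sigma$, $n_j=n$, $p_j=1/m$, with $r,\sigma>0$ fixed and $d/n\to\gamma>1$. There we put $\lambda^\star=\sigma^2d/(r^2n)$, and use the same symbol for its limit.

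## 3 Fine-tuning a Global Solution

### 3.1 FTFA and RTFA

The server computes $\hat\theta_0=\arg\min_\theta\sum_j\frac{p_j}{n_j}\|X_j\theta-y_j\|^2$. Client $i$ returns
$$\hat\theta_i=\hat\theta_0+(\hat\Sigma_i+\lambda I)^\dagger X_i^T(y_i-X_i\hat\theta_0)/n_i .\tag{3}$$
This is FTFA for $\lambda=0$ and RTFA for $\lambda>0$.

To describe its risk, define positive numbers $a_1,\dots,a_m,\kappa$ by
$$\frac1{a_j}=1+\frac{p_j}{n_j}\operatorname{tr}(\Sigma_jQ),\qquad Q=\Big(\sum_lp_la_l\Sigma_l\Big)^{-1},\tag{4}$$
$$\kappa=\lambda+\frac1{n_i}\operatorname{tr}(\Sigma_iG),\qquad G=\kappa(\Sigma_i+\kappa I)^{-1}.\tag{5}$$
The reuse of client $i$'s sample is measured by $\beta=\frac{p_i}{n_i}\operatorname{tr}(\Sigma_iGQ)$. With $D_{jl}=1\{j=l\}I-p_la_lQ\Sigma_l$, let $t_1,\dots,t_m$ solve the linear system
$$t_j=\sigma_j^2+\operatorname{tr}(\Sigma_jU_j),\qquad U_j=\sum_l\Big(D_{jl}\Omega_lD_{jl}^T+\frac{p_l^2a_l^2t_l}{n_l}Q\Sigma_lQ\Big).\tag{6}$$
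Finally, set
$$t'=\frac{\sigma_i^2+\operatorname{tr}(\Sigma_iGU_i)}{a_i(1+\beta)},\qquad
t''=\frac{\sigma_i^2+\operatorname{tr}(\Sigma_iG^2U_i)+2t'\frac{p_ia_i}{n_i}\operatorname{tr}(\Sigma_iG(I-G)Q)}{1-\frac1{n_i}\operatorname{tr}((I-G)^2)}.\tag{7}$$

**Theorem 1.** *Let Assumptions 1–3 hold and $0\le\lambda\le M$. Then (4)–(6) have unique solutions, and*
$$L_i(\hat\theta_i\mid X)-\mathscr L_i\xrightarrow{p}0,\qquad \mathscr L_i:=\frac{\beta^2t_i+2\beta t'+t''}{(1+\beta)^2}-\sigma_i^2 .$$

Setting every $\sigma_j=0$ gives the bias, averaged over the prior. Setting every $\Omega_j=0$ gives the variance.

### 3.2 Comparison to the Many-Client Limit

**Corollary 1.** *In Theorem 1, let $\lambda=0$ and $\Sigma_j=I$ for all $j$. Put $\omega_j=p_j\tau/(1+\gamma_jp_j\tau)$, with $\tau>0$ chosen so that $\sum_j\omega_j=1$. Then*
$$\mathscr L_i=\frac{\sigma_i^2}{\gamma_i-1}+\Big(1-\frac1{\gamma_i}\Big)\Big[r_i^2+\frac{\sum_{l\ne i}\omega_l^2(r_l^2+\gamma_lt_l)}{(1-\omega_i)^2}\Big],$$
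*where $t_j=\sigma_j^2+(1-2\omega_j)r_j^2+\sum_l\omega_l^2(r_l^2+\gamma_lt_l)$. If $r_l^2+\sigma_l^2\ge1/M$ for all $l$, the fraction inside the brackets lies between two positive constant multiples of $\sum_{l\neq i}p_l^2$.*

Under these conditions, the limit (1) is correct for client $i$ if and only if $\max_{l\ne i}p_l\to0$. It is therefore correct for every choice of client if and only if $p_{\max}\to0$.

For identical clients, $\omega_j=1/m$ and $t_j=(m\sigma^2+(m-1)r^2)/(m-\gamma)$, which gives (2). For example, with $\gamma=2$ and four clients, the bias is $7/3$ times, and the variance $5/3$ times, its value in (1).

## 4 Meta Learning, Proximal Regularization and Optimality

### 4.1 Many Clients

MAML-FL evaluates each client's loss after one gradient step of size $\alpha$. pFedMe minimizes
$$\sum_jp_j\Big(\frac1{n_j}\|X_j\theta_j-y_j\|^2+\lambda_j\|\theta_j-\theta_0\|^2\Big).$$
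As the closed forms in [7] show, each global model solves
$$\sum_jp_j\,w_j(\hat\Sigma_j)X_j^T(y_j-X_j\hat\theta_0)/n_j=0,$$
where

- $w_j(s)=1$ for FedAvg;
- $w_j(s)=(1-\alpha s)^2$ for MAML-FL, with any fixed $\alpha>0$;
- $w_j(s)=\lambda_j/(s+\lambda_j)$ for pFedMe, with $\lambda_j\in[1/M,M]$.

The local model is again (3), with $\lambda=\lambda_i$ for pFedMe. Let $\hat\theta_i^{\rm or}$ be the oracle that uses $\theta_0^\star$ in place of $\hat\theta_0$ in (3). Put $\psi_\lambda(s)=\lambda/(s+\lambda)$ and $\psi_0(s)=1\{s=0\}$, and define
$$\bar H=\sum_jp_j\mathbb E[\hat\Sigma_jw_j(\hat\Sigma_j)],\qquad s_j=w_j(\hat\Sigma_j)X_j^T(y_j-X_j\theta_0^\star)/n_j,\qquad \phi_j=\psi_\lambda(\hat\Sigma_i)\bar H^{-1}s_j .$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $q>6$ for MAML-FL. Suppose $p_{\max}\to0$, and put $\varepsilon^2=\sum_jp_j^2$.*

*(a) For each algorithm, $\mathbb E[\|\hat\theta_i-\hat\theta_i^{\rm or}\|^2\mid X]=O_P(\varepsilon^2)$, and*
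$$L_i(\hat\theta_i|X)-L_i(\hat\theta_i^{\rm or}|X)=\mathbb E\Big[\sum_jp_j^2\|\phi_j\|_{\Sigma_i}^2+2p_i(\hat\theta_i^{\rm or}-\theta_i^\star)^T\Sigma_i\phi_i\,\Big|\,X\Big]+O_P(\varepsilon^3+p_i\varepsilon).$$

*(b) In the symmetric model, let $w_j=w$ and $\lambda\in\{0,\lambda^\star\}$. Let $\mu$ be the Marchenko–Pastur law with ratio $\gamma$. Then, however slowly or quickly $m\to\infty$,*
$$m\big(L_i(\hat\theta_i|X)-L_i(\hat\theta_i^{\rm or}|X)\big)\xrightarrow{p}r^2J(w)\int\psi_\lambda^2\,d\mu,\qquad J(w)=\frac{\int w(s)^2s(s+\lambda^\star)\,d\mu}{\big(\int w(s)s\,d\mu\big)^2}.$$

The limits in Theorems 1–4 of [7] are the oracle's bias and variance given the parameters. By Markov's inequality, the first claim in (a) also holds given the parameters, so it yields those limits. We need neither the growth condition of [7] nor its extra hypotheses on $\hat\Sigma_j$.

Part (b) breaks both ties. FedAvg has $J(1)=1+\gamma+\lambda^\star$. By Cauchy–Schwarz,
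$$J(w)\ge\Big(\int\frac{s}{s+\lambda^\star}\,d\mu\Big)^{-1},$$
with equality only if $w\propto1/(s+\lambda^\star)$ on the bulk of $\mu$. So optimally tuned pFedMe strictly beats RTFA at order $1/m$. For MAML-FL, the moments $1$, $1+\gamma$ and $1+3\gamma+\gamma^2$ of $\mu$ give $\partial_\alpha J|_{\alpha=0}=-4\gamma$. So MAML-FL with a small step strictly beats FTFA at this order.

### 4.2 The Best Possible Risk

For $t\in(0,\infty)^m$, let $\kappa_j=\gamma_jt_j/r_j^2$ and $G_j=\kappa_j(\Sigma_j+\kappa_jI)^{-1}$. Consider the equations
$$t_j=\sigma_j^2+\frac1d\operatorname{tr}\Big(\Sigma_j\Big[r_j^2G_j+G_j\Big(\sum_l\frac{I-G_l}{r_l^2}\Big)^{-1}G_j\Big]\Big),\qquad j\in[m].\tag{8}$$

**Theorem 3.** *Fix $m$. Let Assumptions 1 and 2 hold, with $N\ge(1+1/M)d$, $\Omega_j=r_j^2I/d$ and $r_j,\sigma_j\ge1/M$. Then (8) has a unique positive solution $t^\star$.*

*(a) pFedMe with $p_j\propto n_j/\sigma_j^2$ and $\lambda_j=\gamma_j\sigma_j^2/r_j^2$ has risk $t_i^\star-\sigma_i^2+o_P(1)$.*

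*(b) Suppose the noise is Gaussian, and the $\Delta_j$ are either all Gaussian or all uniform on their spheres. Then*
$$\inf_{\hat\theta}\ \sup_{\theta_0^\star\in\mathbb R^d}L_i(\hat\theta\mid X)=t_i^\star-\sigma_i^2+o_P(1).$$
*The infimum is over all estimators, which may use every client's data and know all $\Sigma_j,r_j,\sigma_j$.*

The estimator in (a) is the best linear unbiased predictor, whose optimality for Gaussian effects is classical [16, 21]. Theorem 3 evaluates its risk and extends the lower bound to uniform priors on spheres, which lie in the model of [7].

### 4.3 The Price of Fine-tuning

In the symmetric model with a fixed number $m>\gamma$ of clients, let $\mathscr L^R(m)$ be the limiting risk of RTFA with $\lambda=\lambda^\star$. Let $\mathscr L^\star(m)$ be the limiting minimax risk from Theorem 3.

**Theorem 4.** *For all $\gamma>1$, $r,\sigma>0$ and $m>\gamma$,*
$$m'\ge\Big(1+\frac1\gamma\Big)m\quad\Longrightarrow\quad\mathscr L^R(m')\le\mathscr L^\star(m).$$
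*The factor is sharp. If $0<k<1+1/\gamma$ and $\sigma/r$ is small enough, then $\mathscr L^R(\lceil km\rceil)>\mathscr L^\star(m)$ for all large $m$.*

In particular, doubling the number of clients in this model helps at least as much as any change of algorithm. We do not claim this factor for anisotropic features, and we do not obtain a fixed-$m$ formula for MAML-FL.

## References

1. A. Alrashdi, O. Dhifallah, H. Sifaou. Asymptotic behavior of multi-task learning. arXiv:2603.05060.
2. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set. *Proc. AMS*, 1955.
3. Y. Bai et al. How important is the train-validation split in meta-learning? *ICML*, 2021.
4. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
5. L. Chen, T. Chen. Is Bayesian model-agnostic meta learning better than model-agnostic meta learning, provably? *AISTATS*, 2022.
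6. S. Chen, Q. Zheng, Q. Long, W. Su. Minimax estimation for personalized federated learning. arXiv:2103.01901.
7. G. Cheng, K. Chadha, J. Duchi. Federated asymptotics: a model to compare federated learning algorithms. *AISTATS*, 2023; arXiv:2108.07313.
8. R. Couillet, M. Debbah, J. Silverstein. A deterministic equivalent for the analysis of correlated MIMO multiple access channels. *IEEE Trans. Inf. Theory*, 2011.
9. Y. Dar, D. LeJeune, R. Baraniuk. The common intuition to transfer learning can win or lose. *SIAM J. Math. Data Sci.*, 2024.
10. L. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, 2016.
11. C. Dinh, N. Tran, T. Nguyen. Personalized federated learning with Moreau envelopes. *NeurIPS*, 2020.
12. Y. Duan, K. Wang. Adaptive and robust multi-task learning. arXiv:2202.05250.
13. N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *PTRF*, 2018.
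14. A. Fallah, A. Mokhtari, A. Ozdaglar. Personalized federated learning with theoretical guarantees. *NeurIPS*, 2020.
15. T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
16. C. Henderson. Best linear unbiased estimation and prediction under a selection model. *Biometrics*, 1975.
17. R. Ilbert et al. Analysing multi-task regression via random matrix theory with application to time series forecasting. arXiv:2406.10327.
18. R. Latała. Some estimates of norms of random matrices. *Proc. AMS*, 2005.
19. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
20. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
21. D. Lindley, A. Smith. Bayes estimates for the linear model. *JRSS B*, 1972.
22. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
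23. E. Schnoor, M. Tiomoko, A. Jung. A large-dimensional analysis of least-squares federated learning via generalized total variation minimization. arXiv:2610.20075.
24. D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. When do data mixtures improve scaling laws? arXiv:2609.38011.
25. F. Yang, H. Zhang, S. Wu, C. Ré, W. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. arXiv:2010.11750.
26. R. Yates. A framework for uplink power control in cellular radio systems. *IEEE JSAC*, 1995.
27. X. Yu, Z. He, Y. Sun, L. Xue, R. Li. Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees. arXiv:2410.08934.
28. Y. Shabanzadeh, D. Wu, M. Mondelli. Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337.

## A Proofs

### A.1 Additional Notation

The algorithms are translation equivariant, so we set $\theta_0^\star=0$ when computing their risks.

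Let $\mathcal H$ be the $L^2$ space of $(\Delta,\xi)$. We view estimators as $X$-dependent elements of $\mathcal H^d$, with $\langle u,v\rangle=\mathbb E[u^Tv\mid X]$ and $|u|^2=\langle u,u\rangle$. From now on **$\mathbb E$ averages over $X$ only**, so $\Delta_j$ and $\xi_j$ are constants for $\mathbb E$.

Individual samples are indexed by $k$, and $k\in j$ means that sample $k$ belongs to client $j$. A superscript $(k)$ deletes that sample and leaves all normalizations unchanged. Matrix norms are operator norms.

We use four standard facts.

- **(F1)** Let $W$ be $n\times d$, $n\le d$, with independent centered entries of $L^p$ norm at most $b$, where $p\ge4$. Then $(\mathbb E\|W\|^p)^{1/p}\le C_pb\sqrt d$. Indeed, [18] bounds the mean by $Cb\sqrt d$, and the Hoffmann-Jørgensen inequality [19, Thm. 6.20] bounds the $L^p$ norm by $C_p(\mathbb E\|W\|+b(nd)^{1/p})$.
- **(F2)** Under Assumption 2, $\operatorname{Var}(x^TBx)\le Cd\|B\|^2$. If $z$ has independent standardized sub-Gaussian entries, then $P(|z^TBz-\operatorname{tr}B|>t)\le2\exp(-c\min\{t^2/\|B\|_F^2,\,t/\|B\|\})$, with $c$ depending on the sub-Gaussian norm [20].
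- **(F3)** For independent $Y_k\ge0$, $P(\sum_k(Y_k-\mathbb EY_k)\le-t)\le\exp(-t^2/(2\sum_k\mathbb EY_k^2))$ [4].
- **(F4)** For a function $f$ of independent variables, $\operatorname{Var}f\le\sum_k\mathbb E(f-f_k)^2$ whenever $f_k$ does not depend on variable $k$. If the variables are bounded by $K$ and $f$ is convex and 1-Lipschitz, then $P(f>\mathbb Ef+t)\le e^{-t^2/(8K^2)}$ [4, Thms. 3.1, 6.10].

When the entries of $z$ are bounded, $Y=O(b)$ means that each $L^p$ norm of $|Y|$ is at most $C_pb$. Likewise $Y=o(1)$ means that each $L^p$ norm tends to zero. Both are uniform over clients and samples. Let $x,x'$ be independent rows that are also independent of $(B,u)$, where $\|B\|\le C$ and $u=O(1)$. Then (F2) gives
$$x^TBx-\operatorname{tr}(B\Sigma)=O(\sqrt d),\qquad x^TBx'=O(\sqrt d),\qquad x^Tu=O(1).\tag{9}$$

### A.2 Useful Lemmas

**Lemma 1 (truncation).** *We have $\mathbb E\|\hat\Sigma_j\|^q\le C$. For each $\epsilon>0$ there are designs $X_j'$ whose entries $z'$ are standardized and bounded by some $K(\epsilon)$, with $\mathbb E\|X_j-X_j'\|^2/n_j\le\epsilon$. Their $2q$-th moments are bounded independently of $\epsilon$.*

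*Proof.* The first claim is (F1). For the second, truncate each entry, then center and rescale it. Since $2q>4$, $\mathbb E(z-z')^4\to0$ uniformly as the truncation level grows. Apply (F1) to the difference. ∎

**Lemma 2 (invertibility).** *Under Assumptions 1–3, $\|(\sum_jp_j\hat\Sigma_j)^{-1}\|$ and $\|(X_iX_i^T/n_i)^{-1}\|$ are $O_P(1)$.*

*Proof.* Consider $S=D^{-1}\sum_k\pi_kx_kx_k^T$, with independent $x_k\in\mathbb R^D$ as in Assumption 2. Suppose $\pi_k\in[0,1]$, $\sum_k\pi_k\ge(1+1/M)D$ and $\|S\|=O_P(1)$. We show that $\|S^{-1}\|=O_P(1)$. The first claim follows by taking $\pi_k=\min\{1,Mp_j\gamma_j\}$ for $k\in j$, since then $S\preceq M\sum_jp_j\hat\Sigma_j$. The second follows by taking the columns of $X_i\Sigma_i^{-1/2}$, with $D=n_i$ and $\pi_k=1$.

Split the samples so that $S=S_1+S_2$, with total weights $W_1\ge(1+\frac1{2M})D$ and $W_2\ge\frac D{3M}$. Fix $\eta>0$, and put
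$$\tau=\operatorname{tr}(S_1+\eta I)^{-1}/D,\qquad q_k=x_k^T(S_1^{(k)}+\eta I)^{-1}x_k/D .$$
By (F2), $\mathbb E(\tau/M-q_k)_+\to0$ uniformly. Summing over the samples of $S_1$, Sherman–Morrison gives
$$D\ge\operatorname{tr}\big(S_1(S_1+\eta I)^{-1}\big)=\sum_k\frac{\pi_kq_k}{1+\pi_kq_k}\ge W_1\Big(\frac{\tau}{M+\tau}-o_P(1)\Big).$$
So $\tau\le3M^2$ with probability tending to one. In that case the span $V$ of the eigenvectors of $S_1$ with eigenvalue at most $\eta$ has dimension at most $6M^2\eta D$.

For a fixed unit vector $u$, (F3) gives $\|S_2^{1/2}u\|\ge2c_0$ except with probability $e^{-cD}$, where $c,c_0>0$ do not depend on $\eta$. Fix $R$. The unit sphere of $V$ has a $(c_0/\sqrt R)$-net of size $e^{C_R\eta D}$ that is independent of $S_2$. Choose $\eta<c/C_R$. On the event $\|S\|\le R$, outside probability $o(1)$, we get $\|S_2^{1/2}v\|\ge c_0\|v\|$ for all $v\in V$. Every unit vector $u=v+v^\perp$ then satisfies
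$$u^TSu\ge\eta\|v^\perp\|^2+\big(c_0\|v\|-\sqrt R\|v^\perp\|\big)_+^2\ge c(R)>0.$$
Since $R$ is arbitrary, the claim follows. ∎

**Lemma 3 (fixed points).** *Let $F_j=c_j+\Phi_j$, where $c_j\ge c>0$ and $\Phi_j\ge0$ is nondecreasing, with $\Phi_j(st)\le s\Phi_j(t)$ for $s\ge1$. If $t,\tilde t\in[c,C]^m$ and $t=F(t)$, then $\|t-\tilde t\|_\infty\le C'\|\tilde t-F(\tilde t)\|_\infty$, where $C'$ depends only on $c$ and $C$.*

*Proof.* Let $\epsilon=\|\tilde t-F(\tilde t)\|_\infty$, and let $s$ be the largest of the ratios $t_j/\tilde t_j$ and $\tilde t_j/t_j$. If $s=\tilde t_j/t_j$, then $st_j\le c_j+s(t_j-c_j)+\epsilon$. If $s=t_j/\tilde t_j$, then $s\tilde t_j\le c_j+s(\tilde t_j-c_j+\epsilon)$. In both cases $(s-1)c\le s\epsilon\le C\epsilon/c$. ∎

The next lemma is standard (cf. [8]). We prove it to make the uniformity in $m$ explicit.

**Lemma 4 (resolvents).** *Assume bounded entries. Let $\Lambda\succeq\eta I$ be deterministic of size $D\le Cd$, with $\eta>0$ fixed. Let $B_j\in\mathbb R^{D\times d}$ be deterministic with $\|B_j\|\le C$, and put $S_j=B_j\Sigma_jB_j^T$. Define*
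$$\hat Q=\Big(\Lambda+\sum_jp_jB_j\hat\Sigma_jB_j^T\Big)^{-1},\quad \tilde\delta_j=\frac{p_j}{n_j}\mathbb E\operatorname{tr}(S_j\hat Q),\quad \tilde Q=\Big(\Lambda+\sum_j\frac{p_jS_j}{1+\tilde\delta_j}\Big)^{-1}.$$
*Then $d^{-1}\operatorname{tr}(B(\hat Q-\tilde Q))=o(1)$, uniformly over deterministic $B$ with $\|B\|\le1$.*

*Proof.* Deleting $k\in j$ changes $d^{-1}\operatorname{tr}(B\hat Q)$ by at most $Cp_j/d$. By (F4), this bounded quantity has variance at most $C/d$. For the mean, put $\tilde x_k=B_jx_k$. The resolvent identity and Sherman–Morrison give
$$\operatorname{tr}(B(\tilde Q-\hat Q))=\sum_j\frac{p_j}{n_j}\sum_{k\in j}\Big[\frac{\tilde x_k^T\hat Q^{(k)}B\tilde Q\tilde x_k}{1+\frac{p_j}{n_j}\tilde x_k^T\hat Q^{(k)}\tilde x_k}-\frac{\operatorname{tr}(S_j\hat QB\tilde Q)}{1+\tilde\delta_j}\Big].$$
By (9) and the variance bound, each bracket is $d\cdot o(1)$. ∎

Call a statistic $u\in\mathcal H^d$ *stable* if the following hold, both for the full sample and after deleting any one sample:

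- $u=O(1)$;
- $u^{(k)}$ does not depend on $x_k$ and is orthogonal to $\xi_k$;
- $u-u^{(k)}$ is a sum of boundedly many terms $d^{-1}Bx_k\varsigma$, where $\|B\|\le C$, $B$ depends only on the other retained features, and $\varsigma\in\mathcal H$ is $O(1)$.

For stable $u$, define
$$\zeta_j[u]=\frac1{n_j}\sum_{k\in j}\Psi_k,\qquad\Psi_k=x_k(\xi_k+x_k^Tu^{(k)})-\Sigma_ju^{(k)}.$$

**Lemma 5 (second moments).** *Assume bounded entries. For stable $u,u'$ and deterministic $B$ with $\|B\|\le C$, we have $\mathbb E\zeta_j[u]=0$ and*
$$\mathbb E\langle\zeta_j[u],B\zeta_{j'}[u']\rangle=1\{j=j'\}\,\frac{\operatorname{tr}(B\Sigma_j)}{n_j}\big(\sigma_j^2+\mathbb E\langle u,\Sigma_ju'\rangle\big)+O(d^{-1/2}).$$

*Proof.* Each $\Psi_k$ has mean zero over $x_k$, which gives the first claim. For $k\ne l$, put
$$R_k=\Psi_k-\Psi_k^{(l)}=(x_kx_k^T-\Sigma_j)(u^{(k)}-u^{(kl)}),\qquad R_l'=\Psi_l'-\Psi_l'^{(k)}.$$
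Integrating over $x_l$ gives $\mathbb E\langle\Psi_k^{(l)},B\Psi_l'\rangle=0$. Integrating over $x_k$ gives $\mathbb E\langle R_k,B\Psi_l'^{(k)}\rangle=0$. Hence $\mathbb E\langle\Psi_k,B\Psi_l'\rangle=\mathbb E\langle R_k,BR_l'\rangle$.

By stability and (9), both $u^{(k)}-u^{(kl)}$ and $x_k^T(u^{(k)}-u^{(kl)})$ are $O(d^{-1/2})$, and likewise for $u'$. Also $x_k^TBx_l$, $\|x_k\|$ and $\|x_l\|$ are $O(\sqrt d)$. Expanding the product shows that each off-diagonal expectation is $O(d^{-1/2})$.

On the diagonal, (9) gives
$$\langle\Psi_k,B\Psi_k'\rangle=\operatorname{tr}(B\Sigma_j)\,\langle\xi_k+x_k^Tu^{(k)},\,\xi_k+x_k^Tu'^{(k)}\rangle+O(\sqrt d).$$
The inner product on the right has mean $\sigma_j^2+\mathbb E\langle u,\Sigma_ju'\rangle+O(d^{-1/2})$. Sum over all pairs and divide by $n_jn_{j'}$. ∎

### A.3 Proof of Theorem 1

We first treat a regularized problem. For $\eta\in(0,1]$, replace $\lambda$ by $\lambda+\eta$, and add $\eta I$ both to $\sum_jp_j\hat\Sigma_j$ and to the matrix inverted in (4). Call the resulting prediction $\mathscr L_i^\eta$.

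> **Proof outline.** Step 1 shows that the deterministic equations are well conditioned. Steps 2–4 prove the regularized theorem for bounded entries. Step 5 removes both restrictions.

**Step 1: the deterministic equations.** For $\eta>0$, (4) is a fixed-point equation in $(1/a_j)_j$. The map is bounded and continuous, so a solution exists. It also has the form required by Lemma 3.

Take any solution with $\eta\ge0$. Put $\tau=\operatorname{tr}Q/d$ and $\pi_j=\min\{1,Mp_j\gamma_j\}$. Then $1/a_j-1\ge\pi_j\tau/M^2$, so Assumption 3 gives
$$d\ge\sum_jp_ja_j\operatorname{tr}(\Sigma_jQ)=\sum_jn_j(1-a_j)\ge\Big(1+\frac1M\Big)d\,\frac\tau{M^2+\tau}.$$
Thus $\tau\le M^3$. It follows that $a_j\ge c$ and $\|Q\|\le C$, uniformly in $\eta$. Compactness gives a solution at $\eta=0$. Lemma 3 gives uniqueness, and shows that $a_j$ is within $C\eta$ of its value at $\eta=0$.

Equation (5) reads $1=\lambda/\kappa+n_i^{-1}\operatorname{tr}(\Sigma_i(\Sigma_i+\kappa I)^{-1})$. The right side is strictly decreasing in $\kappa$, and the root lies in $[(\gamma_i-1)/M,\lambda+M^2]$. The derivative is bounded away from zero there, so $\kappa$ is Lipschitz in $\lambda$. Moreover $n_i^{-1}\operatorname{tr}((I-G)^2)\le\|I-G\|\le1-c$.

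Write (6) as $t=t^0+\mathsf Kt$, where $0\le t_j^0\le C$ and
$$0\le\mathsf K_{jl}=\frac{p_l^2a_l^2}{n_l}\operatorname{tr}(\Sigma_jQ\Sigma_lQ)\le Cp_la_l .$$
Since $\sum_jp_ja_j\Sigma_j\preceq Q^{-1}$, we have $\sum_jp_ja_j\mathsf K_{jl}\le p_la_l(1-a_l)$. So $\mathsf K$ contracts the norm $\sum_lp_la_l|t_l|$ by a factor $1-c$, and maps it boundedly into $\ell^\infty$. Therefore $(I-\mathsf K)^{-1}$ is entrywise nonnegative and bounded on $\ell^\infty$. Regularization changes $\mathsf K_{jl}$ by at most $C\eta p_l$. Altogether, $|\mathscr L_i^\eta-\mathscr L_i|\le C\eta$.

**Step 2: deleting one sample.** Fix $\eta>0$, assume bounded entries, and write $\lambda$ for $\lambda+\eta$. Put $\hat Q=(\eta I+\sum_jp_j\hat\Sigma_j)^{-1}$ and $T=(\hat\Sigma_i+\lambda I)^{-1}$. The two stages are
$$e=\hat Q\sum_jp_jX_j^Ty_j/n_j,\qquad\hat\theta=T(X_i^Ty_i/n_i+\lambda e).$$
Define the errors $u_j=\Delta_j-e$ and $v=\Delta_i-\hat\theta$. Define the residuals $\rho_k=y_k-x_k^Te$ and, for $k\in i$, $\rho_k'=y_k-x_k^T\hat\theta$. The normal equations are
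$$\eta e=\sum_j\frac{p_j}{n_j}\sum_{k\in j}x_k\rho_k,\qquad\lambda(\hat\theta-e)=\frac1{n_i}\sum_{k\in i}x_k\rho_k'.\tag{10}$$
For $k\in j$ they imply the exact identities
$$e-e^{(k)}=\frac{p_j}{n_j}\hat Q^{(k)}x_k\rho_k,\qquad\hat\theta-\hat\theta^{(k)}=T^{(k)}\Big(1\{j=i\}\frac{x_k\rho_k'}{n_i}+\lambda(e-e^{(k)})\Big).\tag{11}$$
Multiplying by $x_k^T$ gives
$$(1+\delta_k)\rho_k=\xi_k+x_k^Tu_j^{(k)}\quad(k\in j),\qquad(1+\delta_k')\rho_k'=\xi_k+x_k^Tv^{(k)}-\delta_k''\rho_k\quad(k\in i),$$
where
$$\delta_k=\tfrac{p_j}{n_j}x_k^T\hat Q^{(k)}x_k,\qquad\delta_k'=\tfrac1{n_i}x_k^TT^{(k)}x_k,\qquad\delta_k''=\tfrac{\lambda p_i}{n_i}x_k^TT^{(k)}\hat Q^{(k)}x_k .$$
These coefficients are bounded, and the first two are nonnegative. By (F1), $e$ and $\hat\theta$ are $O(1)$, also after deletions. So the residuals are $O(1)$, and (11) shows that $u_j$ and $v$ are stable.

By (9) and Lemmas 3 and 4, $1+\delta_k=1/a_j+o(1)$ and $1+\delta_k'=\kappa/\lambda+o(1)$. By (9) and (F4),
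$$a_i\delta_k''=b+o(1),\qquad b:=\frac{a_i\lambda p_i}{n_i}\mathbb E\operatorname{tr}(\Sigma_iT\hat Q).$$
Errors $\epsilon_k=o(1)$ in the residuals contribute $o(1)$ to (10), because $|n_j^{-1}\sum_{k\in j}x_k\epsilon_k|^2\le\|\hat\Sigma_j\|\,n_j^{-1}\sum_{k\in j}|\epsilon_k|^2$. Writing $\zeta_j=\zeta_j[u_j]$, we obtain
$$\frac1{n_j}\sum_{k\in j}x_k\rho_k=a_j(\Sigma_ju_j+\zeta_j)+o(1),\tag{12}$$
$$\kappa(u_i-v)=\Sigma_iv+\zeta_i[v]-b(\Sigma_iu_i+\zeta_i)+o(1).\tag{13}$$
In particular, $\zeta_j$ and $\zeta_i[v]$ are $O(1)$.

**Step 3: identifying $b$.** The number $b$ depends only on the law of the designs. Repeat Step 2 with $\Delta=\xi=0$ and $e=\hat Qf$, where $f$ is an auxiliary vector with covariance $I/d$. The identities (11) are unchanged, so (13) holds with $u_i=-\hat Qf$ and $v=-\lambda T\hat Qf$. Taking expectations removes the $\zeta$ terms:
$$\lambda\,\mathbb E[T\hat Q]f=(G+b(I-G))\,\mathbb E[\hat Q]f+o(1).$$
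Take the inner product with $a_ip_i\gamma_i\Sigma_if$, and replace $\hat Q$ by $Q$ using Lemma 4. By (4),
$$b=a_i\beta+b(1-a_i-a_i\beta)+o(1).$$
Hence $b=\beta/(1+\beta)+o(1)$.

**Step 4: second moments.** Put $h=(1+\beta)v-\beta u_i$. This vector is stable, and $\zeta_i[h]=(1+\beta)\zeta_i[v]-\beta\zeta_i$. Equations (10), (12) and (13) become
$$u_j=\sum_lD_{jl}\Delta_l-Q\sum_lp_la_l\zeta_l+o(1),\qquad h=Gu_i-(\Sigma_i+\kappa I)^{-1}\zeta_i[h]+o(1).\tag{14}$$
Define
$$\tilde t_j=\sigma_j^2+\mathbb E\langle u_j,\Sigma_ju_j\rangle,\qquad\tilde t'=\sigma_i^2+\mathbb E\langle u_i,\Sigma_ih\rangle,\qquad\tilde t''=\sigma_i^2+\mathbb E\langle h,\Sigma_ih\rangle .$$
We apply Lemma 5 to (14). Terms that pair a $\Delta$ with a $\zeta$ have mean zero. So for bounded symmetric $B$, we have $\mathbb E\langle u_j,Bu_j\rangle=\operatorname{tr}(BU_j)+o(1)$, with $\tilde t$ in place of $t$ in $U_j$. Thus $\tilde t$ solves (6) up to $o(1)$, and Step 1 gives $\|\tilde t-t\|_\infty\to0$. In the same way,
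$$\tilde t'=\sigma_i^2+\operatorname{tr}(\Sigma_iGU_i)+\tilde t'\,\frac{p_ia_i}{n_i}\operatorname{tr}(\Sigma_i(I-G)Q)+o(1),$$
$$\tilde t''=\sigma_i^2+\operatorname{tr}(\Sigma_iG^2U_i)+2\tilde t'\,\frac{p_ia_i}{n_i}\operatorname{tr}(\Sigma_iG(I-G)Q)+\tilde t''\,\frac{\operatorname{tr}((I-G)^2)}{n_i}+o(1).$$
The coefficient of $\tilde t'$ on the right of the first line is $1-a_i(1+\beta)$. So $\tilde t'=t'+o(1)$ and $\tilde t''=t''+o(1)$. Since $v=(\beta u_i+h)/(1+\beta)$, we conclude that $\mathbb E\langle v,\Sigma_iv\rangle=\mathscr L_i^\eta+o(1)$.

By (9) and (11), deleting $k\in j$ changes $\langle v,\Sigma_iv\rangle$ by $O((p_j+1\{j=i\})/d)$. By (F4) its variance is $O(1/d)$. This proves the regularized theorem for bounded entries.

**Step 5: removing the restrictions.** Keep $\eta$ fixed and replace $X$ by $X'$ from Lemma 1. By the resolvent identity, $\hat\theta$ changes in the norm $|\cdot|$ by at most
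$$O_P(1)\sum_j(p_j+1\{j=i\})\Big(1+\frac{\|X_j\|+\|X_j'\|}{\sqrt{n_j}}\Big)\frac{\|X_j-X_j'\|}{\sqrt{n_j}} .$$
The factor $O_P(1)$ is uniform in $\epsilon$, and the sum has mean at most $C\sqrt\epsilon$. As $\mathscr L_i^\eta$ does not depend on $\epsilon$, the regularized theorem holds under Assumption 2.

By Lemma 2, regularization changes both $e$ and the operator $n_i^{-1/2}X_i^T(X_iX_i^T/n_i+\lambda I)^{-1}$ by at most $\eta\,O_P(1)$, uniformly in $\eta$. By (3) it changes the risk by at most $\eta\,O_P(1)$. Let $d\to\infty$ and then $\eta\to0$. ∎

### A.4 Proof of Corollary 1

Here $Q=\tau I$, $p_ja_j\tau=\omega_j$ and $a_j=1-\gamma_j\omega_j$, so (6) is the stated system. Drop the index $i$, and put $g=1-1/\gamma$ and $U=\operatorname{tr}U_i=t-\sigma^2$. Then $G=gI$, $a\beta=(\gamma-1)\omega$ and $a(1+\beta)=1-\omega$. By (7),
$$t'=\frac{\sigma^2+gU}{1-\omega},\qquad t''=\frac{\sigma^2}g+gU+2\omega t'.$$
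Therefore
$$\begin{aligned}(1-\omega)^2(\mathscr L+\sigma^2)&=(\gamma-1)^2\omega^2t+2\gamma\omega(1-\gamma\omega)(\sigma^2+gU)+(1-\gamma\omega)^2(\sigma^2/g+gU)\\&=(1-\omega)^2\sigma^2/g+g(U-\gamma\omega^2t).\end{aligned}$$
By (6), $U-\gamma\omega^2t=(1-\omega)^2r^2+\sum_{l\ne i}\omega_l^2(r_l^2+\gamma_lt_l)$, which gives the formula.

For the last claim, Step 1 gives $cp_l\le\omega_l\le Cp_l$ and $\sigma_l^2\le t_l\le C$. Also $1-\omega\ge1-1/\gamma$. ∎

### A.5 Proof of Theorem 2

Put $A_j=\hat\Sigma_jw_j(\hat\Sigma_j)\succeq0$ and $H=\sum_jp_jA_j$. The argument of [7] makes $\|H-\bar H\|$ small, which is one source of its growth condition. We use only a lower bound on $H$, together with the action of $H-\bar H$ on individual vectors.

**Step 1: $\|H^{-1}\|=O_P(1)$.** For FedAvg this is Lemma 2. For pFedMe, $A_j\succeq(1+MR)^{-1}\hat\Sigma_j1\{\|\hat\Sigma_j\|\le R\}$. The discarded part satisfies $\mathbb E\sum_jp_j\|\hat\Sigma_j\|1\{\|\hat\Sigma_j\|>R\}\le C/R$. Apply Lemma 2 and take $R$ large.

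For MAML-FL, $w$ may vanish inside the spectrum, so we need a separate argument. First assume the entries are bounded by $K$, as in Lemma 1. Call an event *likely* if it fails with probability at most $e^{-c_Kd}$ for large $d$. The constants $R,c_1,c_2$ below do not depend on $K$.

Fix a client and a unit vector $u$. Put $\tau=\operatorname{tr}\Sigma/n\ge1/M$ and $h(b)=bu-\alpha\hat\Sigma u$. We claim that for each deterministic $b$ and each fixed $\epsilon'>0$, it is likely that
$$\|Xh(b)\|/\sqrt n\ge(2M)^{-1/2}\|h(b-\alpha\tau)\|-\epsilon'.\tag{15}$$
Split the rows into $L$ blocks of nearly equal size. For a block $S$, the vector $h_S=h(b-\alpha\tau)+\alpha X_S^TX_Su/n$ is independent of $X_S$, and
$$X_Sh(b)=X_Sh_S-\alpha(X_SX_S^T/n-\tau I)X_Su .$$
By (F2), the following bounds are likely. The last one uses a $1/4$-net of the unit sphere of $\mathbb R^S$.
$$\|X_Sh_S\|^2\ge\frac{|S|}{2M}\|h_S\|^2,\qquad\|X_Su\|^2\le2M|S|,\qquad\|X_SX_S^T/n-\tau I\|\le C_KL^{-1/2}.$$
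They imply $\|h_S-h(b-\alpha\tau)\|\le C_KL^{-1/2}$, and hence
$$\|X_Sh(b)\|\ge\sqrt{|S|}\,\big((2M)^{-1/2}\|h(b-\alpha\tau)\|-C_KL^{-1/2}\big)_+ .$$
Squaring and summing over the blocks proves (15) when $L$ is a large constant.

By (F1) and (F4), it is also likely that $\|\hat\Sigma\|\le R$. Then (15) with $b=1-\alpha\tau$ gives
$$\sqrt R\,\|h(1-\alpha\tau)\|\ge(2M)^{-1/2}\big(\alpha\tau-\|h(1-\alpha\tau)\|\big)-\epsilon'.$$
For small $\epsilon'$ this forces $\|h(1-\alpha\tau)\|\ge c_1$. Now (15) with $b=1$ shows that $u^TAu=\|Xh(1)\|^2/n\ge c_2$ is likely.

Let $I_j$ be the indicator of $u^TA_ju<c_2$. By convexity, $\mathbb E\exp(c_Kd\,p_jI_j/p_{\max})\le1+p_j/p_{\max}$. Independence across clients then gives
$$P(u^THu<c_2/2)\le\exp\big((1-c_Kd/2)/p_{\max}\big).$$
Since $p_{\max}\to0$, we may take a union bound over any net of size $C^d$. Together with $\|H\|=O_P(1)$, this gives $\lambda_{\min}(H)\ge c_2/8$ with probability tending to one.

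For unbounded entries, Lemma 1 and Cauchy–Schwarz give $\mathbb E\|H-H'\|\le C\sqrt\epsilon$. As $c_2$ does not depend on $\epsilon$, the lower bound carries over with $c_2/16$.

In all three cases $H\succeq cI$ with probability at least $1/2$ for large $d$. Hence $\|\bar H^{-1}\|\le C$.

**Step 2: the expansion.** Lemma 1 gives $\mathbb E\|A_j\|^2+\mathbb E|s_j|^2\le C$. Write $H-\bar H=p_j(A_j-\mathbb EA_j)+N_j$. The matrix $N_j$ is independent of $X_j$. It is a sum of independent centered terms, so $\|\mathbb EN_j^2\|\le C\varepsilon^2$. Hence
$$\mathbb E|N_j\bar H^{-1}s_j|^2\le C\varepsilon^2,\qquad\mathbb E|(A_j-\mathbb EA_j)\bar H^{-1}s_j|\le C.$$
We have $\hat\theta_0=H^{-1}\sum_jp_js_j$. The $s_j$ remain orthogonal in $\mathcal H^d$ after multiplication by any matrices that depend on $X$. Therefore
$$\Big|\hat\theta_0-\bar H^{-1}\sum_jp_js_j\Big|\le\|H^{-1}\|\Big[\Big(\sum_jp_j^2|N_j\bar H^{-1}s_j|^2\Big)^{1/2}+\sum_jp_j^2|(A_j-\mathbb EA_j)\bar H^{-1}s_j|\Big]=O_P(\varepsilon^2).$$
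Similarly, $|(H^{-1}-\bar H^{-1})s_i|=O_P(\varepsilon)$ and $|\bar H^{-1}\sum_jp_js_j|=O_P(\varepsilon)$.

Put $\hat G=\psi_\lambda(\hat\Sigma_i)$, so that $\hat\theta_i-\hat\theta_i^{\rm or}=\hat G\hat\theta_0$. The oracle error $o_i=\hat\theta_i^{\rm or}-\theta_i^\star$ is $O_P(1)$ by Lemma 2, and involves only $(\Delta_i,\xi_i)$. So the excess risk equals
$$|\Sigma_i^{1/2}\hat G\hat\theta_0|^2+2p_i\langle o_i,\Sigma_i\hat GH^{-1}s_i\rangle .$$
Substituting the estimates above proves (a).

**Step 3: the symmetric model.** The cross term in (a) vanishes. For $\lambda=\lambda^\star$, the cross-covariance of $s_i$ and $o_i$ is $(\sigma^2/n-\lambda r^2/d)A_i(\hat\Sigma_i+\lambda I)^{-1}=0$. For $\lambda=0$, we have $\hat Go_i=-\hat G\Delta_i$ and $A_i\hat G=0$.

Next, let $f$ be continuous with polynomial growth of degree less than $q$. We claim that
$$\sup_{\|B\|\le1}\mathbb E\Big|\frac1d\operatorname{tr}\Big(B\Big(f(\hat\Sigma_j)-I\!\int f\,d\mu\Big)\Big)\Big|\to0\quad\text{uniformly in }j.\tag{16}$$
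For $f(s)=1/(s+\eta)$ this follows from Lemmas 1, 3 and 4, because $\tilde Q$ is scalar and its fixed-point equation is the Marchenko–Pastur equation. These functions span a dense subspace of $C_0[0,\infty)$. The bound $\mathbb E\|\hat\Sigma_j\|^q\le C$ then gives the general case.

Taking $f(s)=sw(s)$ in (16) shows that $d^{-1}\|\bar H-I\int sw\,d\mu\|_F^2\to0$. So $B=\bar H^{-1}\hat G^2\bar H^{-1}$ satisfies
$$\operatorname{tr}B/d\xrightarrow{p}\int\psi_\lambda^2\,d\mu\Big/\Big(\int sw\,d\mu\Big)^2 .$$
For $\lambda=0$ this uses $\operatorname{rank}X_i=n$, which holds with probability tending to one by Lemma 2.

Finally, $|\phi_j|^2=\frac{r^2}d\operatorname{tr}(Bf(\hat\Sigma_j))$ with $f(s)=w(s)^2s(s+\lambda^\star)$. For $j\ne i$, apply (16) given $X_i$ and average over $j$. The term $j=i$ contributes $O_P(1/m)$ after scaling. This proves (b). ∎

### A.6 Proof of Theorem 3

Stack $\Theta=(\theta_0^\star,\Delta_1,\dots,\Delta_m)$, and let $E_j\Theta=\theta_0^\star+\Delta_j$. For $\eta\ge0$, define $\Lambda_\eta=\operatorname{diag}(\eta I,r_1^{-2}I,\dots,r_m^{-2}I)$ and
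$$\hat Q_\eta=\Big(\Lambda_\eta+\sum_j\frac{E_j^T\hat\Sigma_jE_j}{\gamma_j\sigma_j^2}\Big)^{-1},\qquad R_j^\eta=\frac1d\operatorname{tr}(E_j^T\Sigma_jE_j\hat Q_\eta).$$

**Step 1: the risk of pFedMe.** With the stated tuning, its error in estimating $\Theta$ is
$$\hat Q_0\Big(-\Lambda_0\Theta+\sum_j\frac{E_j^TX_j^T\xi_j}{d\sigma_j^2}\Big).$$
This has covariance $\hat Q_0/d$, so the risk is $R_i^0$.

The quadratic form of $\hat Q_0^{-1}$ controls each $\|\Delta_j\|^2$ and each $\|\hat\Sigma_j^{1/2}(\theta_0^\star+\Delta_j)\|^2$. By Lemma 1, and Lemma 2 with weights $n_j/N$, it also controls $\|\theta_0^\star\|^2$ up to a factor $O_P(1)$. Hence $\|\hat Q_0\|=O_P(1)$ and $|R_i^\eta-R_i^0|\le\eta\,O_P(1)$.

**Step 2: its limit.** Define
$$F_j^\eta(t)=\sigma_j^2+\frac1d\operatorname{tr}\Big(E_j^T\Sigma_jE_j\Big(\Lambda_\eta+\sum_l\frac{E_l^T\Sigma_lE_l}{\gamma_lt_l}\Big)^{-1}\Big).$$
This map has the form required by Lemma 3. For $\eta>0$ it is bounded, so it has a fixed point $t^\eta$. By block inversion, $F^\eta$ is the right side of (8) with $\eta I$ added to the sum being inverted.

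We bound the fixed points uniformly in $\eta\ge0$. Put $P_l=n_l\Sigma_l/t_l$ and $P=\sum_lP_l$. For $\eta>0$, $F_j^\eta(t)-\sigma_j^2$ is the Bayes risk for $\theta_j^\star$ when $\Theta\sim N(0,(d\Lambda_\eta)^{-1})$ and one observes $Y_l\sim N(\theta_l^\star,P_l^{-1})$. Compare it with the risk of $P^{-1}\sum_lP_lY_l$. Since $\|P^{-1}P_l\|\le M^2$,
$$F_j^\eta(t)\le C+\operatorname{tr}(\Sigma_jP^{-1}),$$
and by continuity this also holds at $\eta=0$. At a fixed point, multiply by $n_j/t_j$ and sum to get $N\le C\sum_jn_j/t_j+d$. Hence $P\succeq cdI$, and so $t_j\le C'$.

Compactness and Lemma 3 now give a unique solution $t^\star$ of (8), with $\|t^\eta-t^\star\|_\infty\le C\eta$.

For fixed $\eta>0$ and bounded entries, apply Lemma 4 with weights $1/m$ and $B_j=(m/(\gamma_j\sigma_j^2))^{1/2}E_j^T$. It shows that $R_j^\eta$ concentrates, and that $\tilde t_j=\sigma_j^2+\mathbb ER_j^\eta$ satisfies $\tilde t=F^\eta(\tilde t)+o(1)$. By Lemma 3, $R_i^\eta=t_i^\eta-\sigma_i^2+o_P(1)$. Lemma 1 removes the boundedness, and letting $\eta\to0$ proves (a).

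**Step 3: the lower bound.** Fix $\eta,\delta>0$, and fix designs with $\|X_j\|\le d$ for all $j$. Such designs have probability tending to one.

If $\Theta\sim N(0,(d\Lambda_\eta)^{-1})$, the posterior covariance is $\hat Q_\eta/d$ and the Bayes risk is $R_i^\eta$. This settles the Gaussian case. Moreover, by Anderson's inequality [2], a Gaussian gives a translate of an ellipsoid the most mass when it is centered at the mean. Since $\|\hat Q_\eta\|\le C_\eta$, (F2) shows that every estimator satisfies
$$P\big(\|\hat\theta-\theta_i^\star\|_{\Sigma_i}^2\le R_i^\eta-\delta\big)\le2e^{-c(\eta,\delta)d}.$$

For spherical priors, condition on the event that $r_j\le\|\Delta_j\|\le r_j+d^{-2}$ for all $j$. This event has probability at least $(cd^{-2})^m$, so the displayed probability is still $o(1)$ after conditioning.

Now rescale each $\Delta_j$ to have length $r_j$. The rescaled vectors are independent and uniform on their spheres. Each parameter moves by at most $d^{-2}$, and the mean of the responses moves by at most $\sqrt m/d$. The noise is Gaussian, so the law of the responses given the parameters changes by $O(1/d)$ in total variation.

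Under the spherical priors we therefore have
$$P\big(\|\hat\theta-\theta_i^\star\|_{\Sigma_i}^2\le R_i^\eta-2\delta\big)\to0$$
uniformly over estimators. So the minimax risk is at least $R_i^\eta-2\delta-o(1)$. Let $\delta,\eta\to0$. Part (a) gives the matching upper bound. ∎

### A.7 Proof of Theorem 4

Scale so that $r=1$. Let $\kappa$ solve (5) with $\lambda=\gamma\sigma^2$. In this proof only, put
$$g=\frac\kappa{1+\kappa},\quad c=1-g,\quad s=\sigma^2+g=\frac\kappa\gamma,\quad\chi=\gamma c^2,\quad\nu=c-\chi=\frac{c\sigma^2}s,\quad h=\frac g{1-\chi}.$$
Since $\nu>0$, we have $\chi<c<1/\gamma$ and $h<1$. Since $\gamma>1$, we have $(1+c)g=1-c^2\ge1-\chi$, so $h\ge1/(1+c)$.

Let $\varphi=\gamma/m$, and write the two risks as $\mathscr L^R(m)=g+sz_R(\varphi)$ and $\mathscr L^\star(m)=g+sz(\varphi)$.

**Step 1: fine-tuning.** Put $y=1-\varphi c$. Then $a_i=1-\varphi$, $a_i\beta=\varphi g$ and $a_i(1+\beta)=y$. Equations (6) and (7) give
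$$gt_i=\frac{s(y-\nu)}{1-\varphi},\qquad t'=\frac{s(y-\varphi\nu)}{y(1-\varphi)},\qquad(1-\chi)t''=s\nu(1+g)+g^2t_i+2\varphi gc\,t'.$$
Theorem 1 says that $y^2s(1+z_R)=\varphi^2g^2t_i+2\varphi g(1-\varphi)t'+(1-\varphi)^2t''$. Substituting, and using $1-\chi=g+\nu$ and $y=1-\varphi+\varphi g$, we get
$$z_R(\varphi)=\frac{\varphi g}{y^2}\Big[\frac{\varphi(y-\nu)}{1-\varphi}+\frac{y(1+\chi)-2\varphi\nu^2/y}{1-\chi}\Big].\tag{17}$$
Dropping the two terms that contain $\nu$ gives
$$z_R(\varphi)\le\frac{\varphi h\,(1+\chi(1-2\varphi))}{(1-\varphi)y}.$$
If $(1+c)\varphi<1$, then $1+\chi(1-2\varphi)\le1+c(1-(1+c)\varphi)=(1+c)y$. In that case
$$z_R(\varphi)\le\frac{(1+c)\varphi h}{1-\varphi}.\tag{18}$$

**Step 2: the optimum.** By uniqueness, all $t_j^\star$ equal $s(1+z)$. With $\kappa'=\kappa(1+z)$, equation (8) reads $g+sz=\kappa'(1+\kappa'/m)/(1+\kappa')$. This rearranges to
$$(1-\chi)z+gz^2=\varphi g(1+z)^2.\tag{19}$$
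The left side minus the right side is convex in $z$, and negative at $z=-1$ and at $z=0$. Since $z>-1$, it follows that $z>0$. As $g\le1-\chi$, (19) gives $\varphi g(1+z)\le(1-\chi)z$. Thus
$$z(\varphi)\ge\frac{\varphi h}{1-\varphi h}.\tag{20}$$

**Step 3: comparison.** If $m'\ge(1+1/\gamma)m$, then $\varphi'=\gamma/m'$ satisfies $\varphi'\le\varphi/(1+c)\le\varphi h$. By (18) and (20),
$$z_R(\varphi')\le\frac{(1+c)\varphi'h}{1-\varphi'}\le\frac{\varphi h}{1-\varphi h}\le z(\varphi).$$
This proves the first claim.

For sharpness, (17) and (19) give $z_R(\varphi)\sim(1+\chi)h\varphi$ and $z(\varphi)\sim h\varphi$ as $\varphi\to0$. So $\mathscr L^R(\lceil km\rceil)>\mathscr L^\star(m)$ for all large $m$ whenever $k<1+\chi$. As $\sigma\to0$, we have $\kappa\to\gamma-1$, and therefore $\chi\to1/\gamma$. ∎
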